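\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lmo}{\operatorname{lmo}}

\title{Zero-order Parameter-free LMO-based Methods:\\ A Short Proof of the \texttt{AdaNAGED} Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeroth-order (ZO) methods reduce the memory needed to fine-tune large models. The \texttt{AdaNAGED} method of Bystrov, Medyakov, Bylinkin and Beznosikov combines them with parameter-free stepsizes and a linear minimization oracle (LMO). Its main theorem bounds an average of smoothed gradient norms by a decaying term plus a non-vanishing one. We prove a stronger bound in a few lines: on every trajectory, this average is at most the Lipschitz constant $M$. We also show that no smaller non-vanishing term is possible, in any norm. In particular, the iteration count printed in the theorem is false if read as a promise of arbitrary accuracy. As a separate result, we show that the Euclidean method does converge, at a rate that depends on the dimension and on the initialization of the stepsize.
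\end{abstract}

\section{Introduction}

Fine-tuning a language model amounts to solving
\[
\min_{x\in\R^d} f(x)
\]
in very high dimension. ZO methods use only values of $f$, and so avoid the memory cost of backpropagation \cite{malladi}. They do need a stepsize, a smoothing radius and a geometry for the update. \texttt{AdaNAGED} \cite{source} computes the first two from observed finite differences and takes the third from an LMO over a norm ball.

The guarantee for this method is derived in \cite{source} in five stages: a bound on the curvature estimates by four Taylor expansions, a summation lemma, an estimate for the change of the smoothed objective between iterations, a descent inequality, and H\"older's inequality for the random stepsizes. We ask \textit{how much of this analysis the guarantee needs}. It needs none of these stages, because the quantity being bounded never exceeds the non-vanishing term.

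\section{Related Work and Contribution}
\subsection{Related Work}

\paragraph{Zeroth-order methods.}
Random finite differences are usually studied through a smoothed objective \cite{flaxman,ns}. That smoothing preserves the Lipschitz constant is a standard fact \cite{dbw,ns}, and it is the only tool in our main proof. It is also used inside \cite{source}, to bound the error of the gradient estimate. Our observation is that it already gives the whole theorem.

\paragraph{Parameter-free optimization.}
The stepsize of \texttt{AdaNAGED} follows the first-order method of Medyakov et al.\ \cite{alias}, which sums local smoothness estimates in the style of \texttt{AdaGrad-Norm} \cite{ward}. Our supplementary Euclidean result borrows the summation argument of these works.

\paragraph{Normalized and LMO-based methods.}
LMO updates include normalized, sign and \texttt{Muon} steps \cite{pethick}. The Euclidean case of \texttt{AdaNAGED} is close to the stochastic three points method \cite{stp}, whose one-step analysis is the model for ours in that case. Smirnova and Kravatskiy \cite{signmuon} make a point related to ours about \texttt{SignMuon}: a bound with a residual term can hold even along a divergent trajectory. For the theorem considered here, the only earlier proof we know is the original one \cite{source}.

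\subsection{Contribution}
\begin{itemize}
\item We give a \textit{short proof of the main guarantee} of \cite{source}, in a stronger, pathwise form and without convexity (Theorem~\ref{th:main}). Appendix~\ref{app:main} is the entire proof.
\item We show that \textit{no strength is lost}. Theorem~\ref{th:main} implies every valid bound of the same form (Proposition~\ref{pr:sharp}), and the literal reading of the printed iteration count is false (Proposition~\ref{pr:literal}).
\item We prove \textit{convergence to zero} for the Euclidean norm (Theorem~\ref{th:euclid}).
\end{itemize}
The last two items are not used in the first.

\section{Preliminaries}

Let $\|\cdot\|$ be a norm on $\R^d$ with dual $\|\cdot\|_*$. As in \cite{source}, fix positive constants with
\[
\|v\|_2\le C_2\|v\|,\qquad c_{2*}\|v\|_*\le\|v\|_2\le C_{2*}\|v\|_*\qquad\text{for all } v.
\]
Every $\ell_p$ norm and every Schatten norm has $C_{2*}\ge1$: take $v$ with a single nonzero entry.

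\paragraph{LMO.}
For a radius $\rho>0$, $\lmo(g)$ is a minimizer of $\langle g,v\rangle$ over $\|v\|\le\rho$. If $g\ne0$, then $\|\lmo(g)\|=\rho$ and $\langle g,\lmo(g)\rangle=-\rho\|g\|_*$.

\paragraph{Zero-order optimization.}
For $\tau>0$ and $e$ uniform on the Euclidean unit sphere, put
\[
g_\tau(x,e)=\frac{f(x+\tau e)-f(x)}{\tau}\,e,\qquad f_\tau(x)=\E_e f(x+\tau e).
\]
A lower bound $\widetilde f\le\inf f$ is known, and $\Delta=f(x^0)-\widetilde f>0$. The hypotheses of \cite{source} are the following.

\begin{assumption}\label{as:smooth}
$f$ is differentiable and $\|\nabla f(x)-\nabla f(y)\|_2\le L\|x-y\|_2$ for all $x,y$.
\end{assumption}
\begin{assumption}\label{as:conv}
$f$ is convex.
\end{assumption}
\begin{assumption}\label{as:lip}
$|f(x)-f(y)|\le M\|x-y\|$ for all $x,y$.
\end{assumption}

\section{Main Results}

\paragraph{Algorithm.}
\texttt{AdaNAGED} starts from $x^0$ and $S^{-1}=\xi>0$. At step $t=0,1,\dots$ it draws an independent uniform unit vector $e^t$ and sets
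\begin{align*}
\gamma^t&=\frac1\rho\sqrt{\frac{\Delta}{S^{t-1}}},\qquad \tau^t=\rho C_2\gamma^t,\qquad
x^{t+1}=x^t+\gamma^t\lmo\big(g_{\tau^t}(x^t,e^t)\big),\\
L^t&=\frac{\|g_{\tau^t}(x^{t+1},e^t)-g_{\tau^t}(x^t,e^t)\|_*}{\|x^{t+1}-x^t\|},\qquad S^t=S^{t-1}+L^t.
\end{align*}
If the gradient estimate is zero, every point of the ball is a minimizer. We then choose $\lmo(e^t)$, so that $L^t$ is defined; Theorem~\ref{th:main} does not depend on this choice. Accuracy is measured by
\[
\varepsilon_T=\E\sum_{t=0}^{T-1}w^t\,\|\nabla f_{\tau^t}(x^t)\|_*,\qquad w^t=\frac{\gamma^t}{\sum_{i=0}^{T-1}\gamma^i}.
\]

\paragraph{The statement to be proved.}
Write
\[
K_T=\frac{C_2^3\Delta L^3}{c_{2*}^3}\left(1+\frac{M^2C_2^2}{\Delta L^0}\right)\E\left[\frac{1}{(L^0)^2}\right]\E\left[\log^2\frac{TL}{L^0}\right].
\]
The main theorem of \cite{source} says that, under Assumptions \ref{as:smooth}--\ref{as:lip}, accuracy $\varepsilon$ takes
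\begin{equation}\label{eq:printed}
T=\mathcal O\left(K_T/\varepsilon^2+MC_{2*}\right)
\end{equation}
iterations. The second summand records the size of a neighborhood. The discussion after the theorem calls it non-vanishing, and \cite{alias} uses the same notation for convergence to a neighborhood. Accordingly, the proof in \cite{source} ends with an inequality of the form
\begin{equation}\label{eq:guarantee}
\varepsilon_T\le C\sqrt{K_T/T}+2MC_{2*},
\end{equation}
where $C$ is a constant. This is the guarantee that we prove. We return to the literal reading of \eqref{eq:printed} below.

As in \cite{source}, one factor of $K_T$ contains the random $L^0$ outside an expectation. This will not matter: our proof uses only $K_T\ge0$, and our counterexamples bound $L^0$ deterministically.

\paragraph{Theoretical analysis.}
All gradients of an $M$-Lipschitz function lie in the dual ball of radius $M$, and averaging cannot leave that ball. This gives the main result.

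\begin{theorem}\label{th:main}
Let $f$ be continuously differentiable and satisfy Assumption~\ref{as:lip}. For all $T\ge1$, all points $x^t$ and all positive $\gamma^t,\tau^t$,
\[
\sum_{t=0}^{T-1}w^t\,\|\nabla f_{\tau^t}(x^t)\|_*\le M .
\]
Hence \texttt{AdaNAGED} has $\varepsilon_T\le M$ in every norm, and \eqref{eq:guarantee} holds, even with $C=0$, whenever $C_{2*}\ge1/2$.
\end{theorem}

The next statement shows that the constant $M$ and the condition on $C_{2*}$ are both exact.

\begin{proposition}\label{pr:sharp}
Fix the dimension, the norm, $\rho,\xi>0$, $C\ge0$ and $\kappa\in[0,1)$. For every sufficiently large $T$ there is a problem satisfying Assumptions \ref{as:smooth}--\ref{as:lip} on which \texttt{AdaNAGED} has
\[
\varepsilon_T>C\sqrt{K_T/T}+\kappa M .
\]
\end{proposition}

\noindent\textbf{Discussion.}
A bound $\varepsilon_T\le C\sqrt{K_T/T}+\kappa M$ thus holds for all problems if and only if $\kappa\ge1$, and Theorem~\ref{th:main} proves it in all those cases. In particular, \eqref{eq:guarantee} is true exactly when $C_{2*}\ge1/2$, which covers every norm named in \cite{source}.

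The failure for $C_{2*}<1/2$ comes from a change of conventions. The appendix of \cite{source} uses $M$ and $C_{2*}$ through the inequalities $\|\nabla f\|_2\le M$ and $\|v\|_*\le C_{2*}\|v\|_2$, which differ from their definitions. If these inequalities are taken as the definitions, then $f$ is $MC_{2*}$-Lipschitz in $\|\cdot\|$, and Theorem~\ref{th:main} gives \eqref{eq:guarantee} for every norm without restriction.

Proposition~\ref{pr:sharp} already rules out reading \eqref{eq:printed} as a promise of arbitrary accuracy. Its examples, however, have $\xi$ much larger than $L$, while \cite{source} intends $\xi$ to be small. That reading also fails when $\xi\le L$.

\begin{proposition}\label{pr:literal}
Take the Euclidean norm, with $C_2=c_{2*}=C_{2*}=1$. For every integer $N\ge2$ there are two problems satisfying Assumptions \ref{as:smooth}--\ref{as:lip}, each with $L=M=L^0=1$ and $K_T\le2\log^2T$, such that, respectively,
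\begin{enumerate}
\item[(a)] $d=1$, $\xi=1/(16N)$ and $\varepsilon_N\ge1/144$;
\item[(b)] $d=4N^2$, $\xi=1$ and $\varepsilon_T\ge1/8$ for all $T\le N$.
\end{enumerate}
\end{proposition}

On these problems, \eqref{eq:printed} taken literally would promise accuracy $1/200$ after a number of steps independent of $N$. Part (b) shows that this accuracy need not be reached at any time up to $N$, even if $\xi=L^0$. Part (a) shows that letting $C$ depend on $d$ does not yield $\varepsilon_T\le C\sqrt{K_T/T}$ either.

\subsection{Results for different optimizers}

Theorem~\ref{th:main} does not depend on how the points are produced, so it also covers inexact LMOs. This gives the two other guarantees of \cite{source}.

\begin{corollary}
Under the hypotheses of Theorem~\ref{th:main}, $\varepsilon_T\le M$ for the sign version of \texttt{AdaNAGED} ($\ell_\infty$ norm) and for its Newton--Schulz version \texttt{AdaMuGED} (spectral norm).
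\end{corollary}

The non-vanishing terms stated in \cite{source} for these methods are $M$ and $\chi_q^2MC_{2*}$, where $\chi_q\ge1$ measures the Newton--Schulz error. Both are at least $M$.

By Proposition~\ref{pr:literal}, a bound that tends to zero must involve more than the quantities in $K_T$. In the Euclidean case it suffices to add $d$ and $\xi$.

\begin{theorem}\label{th:euclid}
Take the Euclidean norm with $C_2=1$, and put
\[
r_T=\frac{\sqrt{\Delta(\xi+LT)}}{T}\left(1+\frac L\xi+\log\Big(1+\frac{LT}{\xi}\Big)\right).
\]
Under Assumptions \ref{as:smooth} and \ref{as:conv}, \texttt{AdaNAGED} satisfies
\[
\E\sum_{t=0}^{T-1}w^t\|\nabla f(x^t)\|_2\le\sqrt{2\pi d}\;r_T,
\qquad
\varepsilon_T\le\sqrt{2\pi d}\;r_T+\sqrt{2L\tau^0r_T}.
\]
\end{theorem}

For $\xi\le L$, the average true gradient norm therefore falls below $\varepsilon$ after $\widetilde{\mathcal O}\big(d\Delta L^3/(\xi^2\varepsilon^2)\big)$ iterations. The smoothed criterion $\varepsilon_T$ also tends to zero, though our bound for it is slower.

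\section{Conclusion}

The main guarantee for \texttt{AdaNAGED} follows from Lipschitz continuity alone, and its non-vanishing term cannot be reduced below $M$. Since it holds for every sequence of points, it does not certify progress of the method. Theorem~\ref{th:euclid} does so for the Euclidean norm. We do not prove an analogue of that theorem for other norms.

\appendix

\section{Proof of Theorem \ref{th:main}}\label{app:main}

\begin{proof}
For all $y$ and $v$, Assumption~\ref{as:lip} gives
\[
\langle\nabla f(y),v\rangle=\lim_{s\downarrow0}\frac{f(y+sv)-f(y)}{s}\le M\|v\|,
\]
so $\|\nabla f(y)\|_*\le M$. Since $\nabla f$ is continuous and the sphere is compact, we may differentiate under the expectation. For all $x$ and $\tau$ this yields
\[
\|\nabla f_\tau(x)\|_*=\|\E_e\nabla f(x+\tau e)\|_*\le\E_e\|\nabla f(x+\tau e)\|_*\le M .
\]
The weights $w^t$ are positive and sum to one, so the weighted average is at most $M$. Taking expectations gives $\varepsilon_T\le M$, and $M\le2MC_{2*}$ when $C_{2*}\ge1/2$.
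\end{proof}

\section{Proofs of Propositions \ref{pr:sharp} and \ref{pr:literal}}

All examples use $f=\lambda h$ and $\widetilde f=0$, where $\lambda>0$ and $h$ is the Huber function
\[
h(x)=\begin{cases}\|x\|_2^2/2,&\|x\|_2\le1,\\ \|x\|_2-1/2,&\|x\|_2>1.\end{cases}
\]
Its gradient is the projection onto the Euclidean unit ball. So Assumptions \ref{as:smooth}--\ref{as:lip} hold with $L=\lambda$ and $M=\lambda m$, where $m=\max_{\|v\|_2\le1}\|v\|_*$.

The algorithm always has $\|x^{t+1}-x^t\|_2\le\tau^t\le\tau^0$. We claim that
\begin{equation}\label{eq:quad}
\|x^t\|_2+2\tau^t\le1\quad\Longrightarrow\quad\nabla f_{\tau^t}(x^t)=\lambda x^t\ \text{ and }\ L^t=\lambda\|e^t\|_*^2 .
\end{equation}
Indeed, all points involved then lie in the unit ball, where $f$ is quadratic. The first identity follows from $\E e=0$. For the second, the two gradient estimates differ by $\lambda\langle x^{t+1}-x^t,e^t\rangle e^t$. The LMO is applied to a nonzero multiple of $e^t$, so $|\langle x^{t+1}-x^t,e^t\rangle|=\|x^{t+1}-x^t\|\,\|e^t\|_*$.

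\begin{proof}[Proof of Proposition \ref{pr:sharp}]
Choose $x^0$ with $\|x^0\|_2<1$ and $\|x^0\|_*>\kappa m$. Fix $T$ and let $\lambda\to0$. Then $\tau^0=C_2\sqrt{\lambda h(x^0)/\xi}\to0$, and $\|x^t-x^0\|_2\le T\tau^0$ for $t<T$. For small $\lambda$, \eqref{eq:quad} therefore applies to all $t<T$ on every trajectory, and $\varepsilon_T/\lambda\to\|x^0\|_*$.

For such $\lambda$ we also have $C_{2*}^{-2}\le L^0/\lambda\le c_{2*}^{-2}$. Since $\Delta$, $L$ and $M$ are fixed multiples of $\lambda$, it follows that $\sqrt{K_T}\le B\lambda\log(2T)$, with $B$ independent of $\lambda$ and $T$. For all large $T$,
\[
CB\log(2T)/\sqrt T+\kappa m<\|x^0\|_* .
\]
For each such $T$, a sufficiently small $\lambda$ gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:literal}]
Take $\lambda=1$, so that $L=M=1$. Step $t$ has length exactly $\tau^t$. In both examples $\Delta\le1$ and \eqref{eq:quad} applies at $t=0$. Hence $L^0=1$ and $K_T=(1+\Delta)\log^2T\le2\log^2T$.

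(a) Let $x^0=(128N)^{-1/2}\le1/16$. Then $\Delta=1/(256N)$ and $\tau^0=1/4$, so $3/16\le|x^1|\le5/16$. Suppose that $1\le t<N$ and $L^0=\dots=L^{t-1}=1$. Then $\tau^i=\sqrt{\Delta/(\xi+i)}$ for $i\le t$, and
\[
|x^t-x^1|\le\sum_{i=1}^{t-1}\sqrt{\Delta/i}\le2\sqrt{\Delta N}=\frac18 .
\]
Thus $1/16\le|x^t|\le7/16$, and \eqref{eq:quad} gives $L^t=1$ and $|\nabla f_{\tau^t}(x^t)|\ge1/16$. By induction this holds for all $1\le t<N$. Moreover,
\[
\sum_{t=1}^{N-1}\tau^t\ge(N-1)\sqrt{\Delta/N}\ge\frac1{32}=\frac{\tau^0}{8}.
\]
These indices therefore carry total weight at least $1/9$, and $\varepsilon_N\ge1/144$.

(b) Let $x^0=u/4$ for a unit vector $u$. Then $\Delta=1/32$ and $\tau^t\le\tau^0<1/4$. For a unit vector $n$ and $\tau\le1/4$, the function $s\mapsto\langle\nabla f_\tau(sn),n\rangle$ is nondecreasing by convexity, and it equals $s$ on $[0,1/2]$. Hence, for $t<N$,
\[
\|\nabla f_{\tau^t}(x^t)\|_2\ge\min\Big\{\|x^t\|_2,\frac12\Big\}\ge\min\Big\{\langle x^t,u\rangle,\frac12\Big\}\ge\frac14-\frac14\sum_{i=0}^{N-1}|\langle e^i,u\rangle| .
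\]
The last expression does not depend on $t$, so it is also a lower bound for the weighted average when $T\le N$. Since $\E|\langle e^i,u\rangle|\le d^{-1/2}=1/(2N)$, we obtain $\varepsilon_T\ge1/8$.
\end{proof}

\section{Proof of Theorem \ref{th:euclid}}

\begin{proof}
Here $\tau^t=\sqrt{\Delta/S^{t-1}}$. Fix $t$, and put $\phi(k)=f(x^t+k\tau^te^t)$ and $\delta^t=(\phi(1)-\phi(0))/\tau^t$. There are two cases.
\begin{itemize}
\item If $\delta^t<0$, then $x^{t+1}=x^t+\tau^te^t$ and $(\tau^t)^2L^t=|\phi(2)-2\phi(1)+\phi(0)|$. The objective changes by $\phi(1)-\phi(0)=-\tau^t|\delta^t|$.
\item If $\delta^t\ge0$, then $x^{t+1}=x^t-\tau^te^t$ and $(\tau^t)^2L^t=|\phi(1)-2\phi(0)+\phi(-1)|$. The objective changes by $\phi(-1)-\phi(0)=-\tau^t|\delta^t|+\big(\phi(1)-2\phi(0)+\phi(-1)\big)$.
\end{itemize}
By Assumption~\ref{as:smooth}, these second differences are at most $L(\tau^t)^2$ in absolute value. In both cases, therefore,
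\begin{equation}\label{eq:descent}
L^t\le L,\qquad \tau^t|\delta^t|\le f(x^t)-f(x^{t+1})+\Delta\frac{L^t}{S^{t-1}} .
\end{equation}
Using $1-1/z\le\log z$ with $z=S^t/S^{t-1}$, we get
\[
\frac{L^t}{S^{t-1}}=\frac{L^t}{S^t}+L^t\Big(\frac1{S^{t-1}}-\frac1{S^t}\Big)\le\log\frac{S^t}{S^{t-1}}+L\Big(\frac1{S^{t-1}}-\frac1{S^t}\Big).
\]
Summing \eqref{eq:descent} now gives, on every trajectory,
\[
\sum_{t=0}^{T-1}\tau^t|\delta^t|\le\Delta\left(1+\frac L\xi+\log\Big(1+\frac{LT}\xi\Big)\right).
\]
Let $a^t=\E\big[\,|\delta^t|\,\big|\,e^0,\dots,e^{t-1}\big]$. The conditioning determines $x^t$ and $\tau^t$, and $\sum_{t<T}\tau^t\ge T\sqrt{\Delta/(\xi+LT)}$ always. Hence
\begin{equation}\label{eq:avg}
\E\sum_{t=0}^{T-1}w^ta^t\le\frac{\sqrt{\xi+LT}}{T\sqrt\Delta}\;\E\sum_{t=0}^{T-1}\tau^ta^t
=\frac{\sqrt{\xi+LT}}{T\sqrt\Delta}\;\E\sum_{t=0}^{T-1}\tau^t|\delta^t|\le r_T .
\end{equation}

Convexity gives $\delta^t\ge\langle\nabla f(x^t),e^t\rangle$, so by symmetry of the sphere
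\[
a^t\ge\E_e\max\{\langle\nabla f(x^t),e\rangle,0\}=\tfrac12\,\E|e_1|\;\|\nabla f(x^t)\|_2\ge\frac{\|\nabla f(x^t)\|_2}{\sqrt{2\pi d}} .
\]
The last step holds because a standard Gaussian vector $Z$ satisfies $\sqrt{2/\pi}=\E|Z_1|=\E\|Z\|_2\,\E|e_1|\le\sqrt d\,\E|e_1|$. Together with \eqref{eq:avg}, this proves the first claim.

For the second claim we use the standard inequality for convex $L$-smooth functions \cite[Theorem~2.1.5]{nesterov}:
\[
\|\nabla f(y)-\nabla f(x)\|_2^2\le2L\big(f(y)-f(x)-\langle\nabla f(x),y-x\rangle\big).
\]
Set $x=x^t$ and $y=x^t+\tau^te$, and average over $e$. Jensen's inequality and $\E e=0$ give
\[
\|\nabla f_{\tau^t}(x^t)-\nabla f(x^t)\|_2^2\le2L\tau^ta^t\le2L\tau^0a^t .
\]
By Jensen's inequality again and \eqref{eq:avg},
\[
\E\sum_{t=0}^{T-1}w^t\|\nabla f_{\tau^t}(x^t)-\nabla f(x^t)\|_2\le\sqrt{2L\tau^0r_T}.
\]
The triangle inequality and the first claim finish the proof.
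\end{proof}

\end{document}
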